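# Uncoupled Bandit Learning in Congestion Games with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the players of an unknown congestion game can reach equilibrium when each sees only its own noisy cost. For $N$ players and $F$ resources, we give a learning rule under which, with high probability, all but $\mathcal O(F^4\varepsilon^{-6}\log^7(NT))$ of the first $T$ rounds are played at an $\varepsilon$-Nash equilibrium. Earlier bounds are polynomial in $N$. The rule uses no communication, identities or shared randomness. Action sets may differ between players, latencies may be arbitrary nondecreasing functions, and the guarantee covers every player at once. We also show that $\Omega(\log N)$ rounds are necessary.

## 1 INTRODUCTION

We study *uncoupled learning in congestion games*. In each round, every player $i\in[N]$ picks an action $a_i$ from its own family $\mathcal A_i$ of subsets of $F$ shared resources. A resource $e$ used by $n_e$ players has unknown latency $c_e(n_e)$. Player $i$ observes only

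$$r_i=\sum_{e\in a_i}c_e(n_e)+\xi_i,\tag{1}$$

where $\xi_i$ is mean-zero noise. The goal is to reach mixed strategies from which no player can save more than $\varepsilon$ by deviating.

Congestion games (Rosenthal, 1973) are the standard model of traffic routing and load balancing. In these applications the population can be far larger than both the network and the number of rounds available for learning. Yet the known convergence times under (1) are polynomial in $N$. To our knowledge, it has been open whether an uncoupled rule can avoid this dependence.

There are three obstacles. The potential function can have range of order $N$, so counting unilateral improvements gives a bound at least linear in $N$. A hard capacity can force the players to tune their average strategy to within $N^{-1/2}$, although each knows its costs only coarsely. Finally, an argument that averages over the population says nothing about its last dissatisfied member.

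We show that a number of rounds polylogarithmic in $N$ suffices, using two procedures in sequence. The first is mirror descent with a slowly increasing charge for switching actions. It leaves room for only $\mathrm{poly}(F,1/\varepsilon)\log N$ further substantial improvements. The second carries out these improvements, while ensuring that players who move simultaneously do not undo earlier progress.

### 1.1 Related work

Cui et al. (2022) gave the first decentralized algorithm with polynomial guarantees under (1). Panageas et al. (2023) treated semi-bandit feedback, and Dadi et al. (2024) obtained bandit dynamics that also have no regret against adversaries. As tabulated in the last paper, the three convergence times are $N^{11}\varepsilon^{-6}$, $N^{6}\varepsilon^{-5}$ and $N^{13.5}\varepsilon^{-5}$, times polynomials in $F$. Bounds for general potential games are also polynomial in $N$, with coordination (Song et al., 2022) or without it (Dong et al., 2024).

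Milder dependence on the population is known under richer feedback and further restrictions. Even-Dar and Mansour (2005) treat load balancing on parallel links. Blum et al. (2006) and Ackermann et al. (2009) bound the slope or elasticity of the latencies and guarantee that *most* players are satisfied. Fearnley et al. (2015) give centralized payoff-query bounds logarithmic in $N$ for symmetric games on parallel links. In binary-action games where each player has influence $1/N$, Goldberg et al. (2019) reach a fixed accuracy near $1/8$ with an uncoupled rule and $\mathcal O(\log N)$ queries.

Several of our tools are known. We use the linear bandit estimator of Dani et al. (2007), with optimal-design exploration as in Cui et al. (2022) and truncation in the manner of Catoni (2012). Goldberg and Turchetta (2017) use random trembles to smooth anonymous games. Wang et al. (2018) obtain logarithmic dependence on dimension by pairing entrywise gradient estimates with mirror descent in $\ell_1$ geometry, and we use the same pairing. Our learner has a prior concentrated on a default action (Even-Dar et al., 2008) and one copy per source action (Blum and Mansour, 2007).

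The increasing charge is related to recursive regularization (Allen-Zhu, 2018) and to the increasing improvement ratios in the message-passing algorithm of Balliu et al. (2025). Our second procedure uses geometric contention resolution (Bar-Yehuda et al., 1992) and a cumulative-sum test (Page, 1954).

## 2 PROBLEM SETUP

### 2.1 Additional notation

The symbol $\lesssim$ hides absolute constants only. We write $[u]_b$ for the projection of $u\in\mathbb R$ onto $[-b,b]$, and $\mathbf e_a$ for the point mass at $a$. A *profile* is a tuple $x=(x_1,\dots,x_N)$ of distributions on $\mathcal A_1,\dots,\mathcal A_N$. With $\mathrm{TV}$ denoting total variation distance, let

$$D(x,y)=\sum_{i=1}^N\mathrm{TV}(x_i,y_i).$$

Put $\phi(a)=(1,\mathbf 1_a)\in\mathbb R^{F+1}$, where $\mathbf 1_a$ is the incidence vector of $a$. Let $d=\max_i\dim\mathrm{span}\,\phi(\mathcal A_i)$ and $A=\max\{2,\max_i|\mathcal A_i|\}$. Thus $d\le F+1$ and $\log A\le F$. We take $N\ge2$ and discard resources that belong to no action.

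### 2.2 Assumptions and evaluation measures

- **A1** (*Monotone latencies*). Each $c_e:[N]\to[0,\infty)$ is nondecreasing. We write $\bar c_e=c_e(N)$.
- **A2** (*Normalization*). Every action $a$ satisfies $\sum_{e\in a}\bar c_e\le1$.
- **A3** (*Bandit feedback*). In each round, $(r_1,\dots,r_N)\in[0,1]^N$ is drawn afresh from a distribution determined by the joint action, with means as in (1). Its coordinates may be correlated.
- **A4** (*Uncoupled play*). Player $i$ knows $\mathcal A_i$, the round number and the parameters $N,F,d,A,T,\varepsilon,p$. It sees only its own actions and costs, and randomizes privately.

Here $T$ is the horizon, $\varepsilon\in(0,1)$ is the accuracy and $p\in(0,1/2)$ is the failure probability. If one assumes only $c_e\le1$, dividing costs by $F$ gives A2 and changes only the power of $F$ in our bounds.

*Evaluation measure.* A profile is an $\varepsilon$-*Nash equilibrium* if no player can reduce its expected cost by more than $\varepsilon$ through a unilateral deviation. We bound $R_\varepsilon(T)$, the number of rounds $t\le T$ in which the mixed profile being played is not an $\varepsilon$-Nash equilibrium.

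The following parameters are fixed throughout:

$$\alpha=\frac{\varepsilon}{12},\quad K=\lceil\log_2N\rceil+5,\quad \delta=\frac{\alpha}{31K},\quad v=\frac{4d}{\alpha},$$

$$L=\log\frac{8NAT^2}{p},\qquad \iota=\log\frac{NT}{p}.$$

## 3 COST ESTIMATION

For a distribution $\mu$ on $\mathcal A_i$, let $\Sigma(\mu)=\sum_a\mu(a)\phi(a)\phi(a)^\top$. Inverses are taken on $\mathrm{span}\,\phi(\mathcal A_i)$. By the theorem of Kiefer and Wolfowitz (1960), there is a $\mu_i$ for which $\Sigma(\mu_i)$ is invertible on this span and $\phi(a)^\top\Sigma(\mu_i)^{-1}\phi(a)\le d$ for all $a\in\mathcal A_i$.

Each player maintains a nominal strategy $x_i$ and actually plays $\tilde x_i=(1-\alpha)x_i+\alpha\mu_i$. Consequently,

$$\phi(a)^\top\Sigma(\tilde x_i)^{-1}\phi(a)\le v/4\qquad\text{for all }a\in\mathcal A_i.\tag{2}$$

Let $g_i(a;x)\in[0,1]$ be the expected cost of action $a$ against $\tilde x_{-i}$, and let $g_i(x)$ be the vector of these costs. After playing $a_{i,t}$ in round $t$, player $i$ computes

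$$Z_t(a)=\phi(a)^\top\Sigma(\tilde x_{i,t})^{-1}\phi(a_{i,t})\,r_{i,t}.$$

**Lemma 1.** *Fix a player $i$, a number $\beta>0$ and a window $W$ of $k$ consecutive rounds. Let $\omega\in\mathbb R^{\mathcal A_i}$ be determined before the window, with $\|\omega\|_1\le2$. With probability at least $1-2e^{-L}$,*

$$\Big|\sum_{t\in W}\big([\langle Z_t,\omega\rangle]_{v/\beta}-\langle g_i(x_t),\omega\rangle\big)\Big|\le\beta k+\frac{vL}{\beta}.$$

*The profile $x_t$ may change adaptively during the window.*

> **Algorithm 1: $\mathrm{Estimate}(x_i,\beta)$**
>
> Play $\tilde x_i$ for $\lceil4vL/\beta^2\rceil$ rounds. For each action $a$, return the average of $[Z_t(a)]_{2v/\beta}$, projected onto $[0,1]$.

Let $\mathcal E$ be the event that the bound of Lemma 1 holds for every truncated sum used by our algorithms in the first $T$ rounds. Their schedule is deterministic and allows at most $AT+T^2\le2AT^2$ such sums per player. Hence $\Pr[\mathcal E]\ge1-p/2$. All players call Algorithm 1 at the same times, so on $\mathcal E$ every entry it returns has error at most $\beta$.

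Exploration also changes the shape of the game. Let $\Lambda_e(n)=\sum_{l=1}^nc_e(l)$, and define the rescaled Rosenthal potential

$$\Psi(x)=\frac1{1-\alpha}\,\mathbb E_{a\sim\tilde x}\sum_e\Lambda_e(n_e(a)).$$

It takes values in $[0,2N]$, is affine in each $x_i$, and satisfies $\Psi(y_i,x_{-i})-\Psi(x)=\langle g_i(x),y_i-x_i\rangle$. We abbreviate $\sum_i\langle g_i(x),y_i-x_i\rangle$ to $\langle g(x),y-x\rangle$.

**Lemma 2.** *Let $\Gamma=vF/\delta$. For all profiles $x,y$, players $i$ and actions $a\in\mathcal A_i$,*

$$\Psi(y)\ge\Psi(x)+\langle g(x),y-x\rangle-\delta D(x,y)-\Gamma,\tag{3}$$

$$|g_i(a;x)-g_i(a;y)|\le2\sqrt v\,\Big(\sum_j\mathrm{TV}(x_j,y_j)^2\Big)^{1/2}.\tag{4}$$

*Remark 1.* The potential need not be convex, because a player's own presence raises its latency. On a resource with many possible users, the fluctuations of the load make this effect small. A resource with few possible users can contribute only a limited amount in total. Inequality (3) combines the two cases.

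## 4 MIRROR DESCENT WITH SWITCHING CHARGES

The first procedure runs for $K$ epochs of $H=\lceil4\log(NA)/\delta^2\rceil$ iterations each. In epoch $k$, a player starts from a strategy $z_{i,k}$ and learns where to send the mass on each action. It charges itself $\theta_k=30k\delta$ per unit of mass moved.

> **Algorithm 2: mirror descent for player $i$**
>
> Choose $z_{i,1}$ arbitrarily. For $k=1,\dots,K$:
>
> 1. Set $w(a|a)=1$ and $w(b|a)=1/(NA)$ for all actions $a$ and $b\ne a$.
> 2. For $t=1,\dots,H$:
>    - Normalize each $w(\cdot|a)$ to a distribution $q_t(\cdot|a)$, and set $x_{i,t}=\sum_az_{i,k}(a)\,q_t(\cdot|a)$.
>    - Obtain $\hat g_t=\mathrm{Estimate}(x_{i,t},\delta)$.
>    - For $b\ne a$, multiply $w(b|a)$ by $\exp\{-\frac\delta4(\hat g_t(b)-\hat g_t(a)+\theta_k)\}$.
> 3. Set $z_{i,k+1}=\frac1H\sum_tx_{i,t}$.
>
> **Output:** $z_i^*=z_{i,K+1}$.

**Theorem 1.** *Assume A1–A4, and let $G=\min\{6\Gamma+4\delta,\,2N\}$. Algorithm 2 takes $T_1\lesssim d(\log A)^2\iota^7\varepsilon^{-5}$ rounds. If $T_1\le T$, then on $\mathcal E$ its output satisfies*

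$$\Psi(z^*)-\Psi(y)\le\alpha D(y,z^*)+G\qquad\text{for every profile }y.\tag{5}$$

The proof uses the fact that both a player's regret and the effect of its estimation errors are proportional to mass moved. Summing over players therefore produces a total distance in place of a factor $N$. Raising the charge by $30\delta$ then halves the distance moved in the next epoch, up to an additive term.

*Remark 2.* By (5), any path from $z^*$ that lowers $\Psi$ at rate $2\alpha$ per unit distance has length at most $G/\alpha\lesssim dF\varepsilon^{-3}\log N$. The profile $z^*$ need not itself be an approximate equilibrium, and the number of dissatisfied players may still be large.

## 5 GUARDED BEST RESPONSES

Dissatisfied players cannot agree on who should move next. We let each choose a random time slot, so that with constant probability the earliest mover is alone. Other slots may be crowded. To make them harmless, a mover starts slowly, accelerates geometrically, and stops when its move no longer pays.

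### 5.1 The update rule

Set

$$B=\frac G\alpha+2,\qquad m=\Big\lceil\frac{vL}{\alpha^2}+\frac{6\sqrt{vB}}\alpha\Big\rceil,\qquad J=\lceil\log_2(4NT)\rceil.$$

Define levels $s_t=\zeta\big((1+1/m)^t-1\big)$ for $0\le t\le mJ$, with $\zeta$ chosen so that $s_{mJ}=1$. Since $(1+1/m)^m\ge2$, we have $\zeta\le1/(2NT)$.

> **Algorithm 3: guarded best responses for player $i$**
>
> Start at $x_i=z_i^*$ and repeat the following *cycle*.
>
> 1. Obtain $\hat g=\mathrm{Estimate}(x_i,\alpha)$. Set $x_i^\circ=x_i$, choose $b\in\arg\min_a\hat g(a)$, and put $\omega=x_i^\circ-\mathbf e_b$.
> 2. If $\langle\hat g,\omega\rangle\ge9\alpha$, become a *candidate* and draw a slot in $[K]$ with $\Pr[\text{slot}\le j]=2^{j-K}$.
> 3. Play $K$ slots of $mJ$ rounds each. Keep $x_i$ fixed, except that a candidate makes one *attempt* during its own slot. After round $t=0,\dots,mJ-1$ of that slot, it checks whether
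> $$\sum_{l=t-k+1}^{t}[\langle Z_l,\omega\rangle]_{v/\alpha}\ge\alpha(6k-m)\quad\text{for all }1\le k\le t+1.\tag{6}$$
> If so, it advances to $x_i=x_i^\circ-s_{t+1}\omega$. Otherwise it ends the attempt and keeps its current $x_i$.

The *length* of an attempt is the last level it has reached.

**Lemma 3.** *On $\mathcal E$, the total length of all attempts by all players through round $T$ is at most $B-1$.*

### 5.2 Rates of convergence

**Theorem 2.** *Assume A1–A4. If every player runs Algorithm 2 followed by Algorithm 3, then with probability at least $1-p$,*

$$R_\varepsilon(T)\ \lesssim\ \frac{d(\log A)^2\,\iota^7}{\varepsilon^5}+\frac{d^2F(\log A+\sqrt F)\,\iota^4}{\varepsilon^6}\ \lesssim\ \frac{F^4\log^7(NT/p)}{\varepsilon^6}.$$

*Remark 3.* Because $G\le2N$, the second term can also be replaced by $Nd(\log A+\sqrt F)\iota^4\varepsilon^{-4}$. For small populations, the power of $\varepsilon$ is therefore no worse than in the earlier uncoupled bounds.

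The players can also stop at a time fixed in advance. Let $Q=\lceil13B+48\log(2/p)\rceil$.

**Corollary 1.** *Suppose cycle $n$ of Algorithm 3 ends by round $T$. With probability at least $1-p-Q^2/n$, the players hold one fixed $\varepsilon$-Nash equilibrium throughout that cycle. In particular, they can output an $\varepsilon$-Nash equilibrium with probability $1-2p$ after $\mathrm{poly}(F,1/\varepsilon,1/p,\log N)$ rounds.*

### 5.3 Improved rates with gradual latencies

The dependence on $F$ disappears when no single player causes a large jump in latency.

- **A5** (*Gradual latencies*). For all $e$ and $1\le n<N$, we have $c_e(n+1)-c_e(n)\le\delta\bar c_e$.

**Theorem 3.** *Assume A1–A5 and $T_1\le T$. With probability at least $1-p$, the profile $\tilde z^*$ produced by Algorithm 2 alone is an $\varepsilon$-Nash equilibrium. This takes $\mathcal O(d(\log A)^2\iota^7\varepsilon^{-5})$ rounds, whatever the number of resources.*

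*Example 1.* Polynomials of degree $r$ with nonnegative coefficients satisfy A5 once $N\ge r/\delta$. The assumption also permits a latency to rise from zero to its maximum over only $\mathcal O(\varepsilon^{-1}\log N)$ additional users.

### 5.4 A lower bound

Some dependence on $N$ is unavoidable. The next statement is a mixed-strategy counterpart of the logarithmic query lower bound of Fearnley et al. (2015).

**Proposition 1.** *Let $\varepsilon<1/16$. A learner that finds an $\varepsilon$-Nash equilibrium with probability at least $1/2$ in every two-resource game satisfying A1–A3 needs at least $\frac12\log_2N-5$ rounds. This holds even for centralized learners with noiseless feedback.*

## 6 CONCLUDING REMARKS

Uncoupled players can learn an approximate equilibrium of any congestion game with nondecreasing latencies in time polylogarithmic in their number. Three questions remain.

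1. We do not claim that the powers of $F$, $1/\varepsilon$ and $\log N$ are optimal. Can $F$ be removed without A5?
2. Our computation is polynomial in the number of a player's actions. Can the same guarantee be obtained efficiently when actions are given implicitly, for example as paths?
3. Our guarantees assume that all players follow the rule. Can they be combined with no regret against adversaries, as in Dadi et al. (2024)?

## APPENDIX: PROOFS

### Proof of Lemma 1

Condition on everything that precedes the action draws of round $t$. The players' actions are then independent, and $g_i(a;x_t)$ is linear in $\phi(a)$. Hence $Y_t=\langle Z_t,\omega\rangle$ has conditional mean $u_t=\langle g_i(x_t),\omega\rangle$. Since $|r_{i,t}|\le1$, inequality (2) bounds its conditional second moment by

$$\Big\|\sum_a\omega(a)\phi(a)\Big\|^2_{\Sigma(\tilde x_{i,t})^{-1}}\le\|\omega\|_1^2\,\frac v4\le v.$$

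The inequality $e^{[y]_1}\le1+y+y^2$ holds for all real $y$. With $\lambda=\beta/v$, it shows that the conditional mean of $\exp(\pm\lambda[Y_t]_{1/\lambda})$ is at most $\exp(\pm\lambda u_t+\lambda^2v)$. Iterating over the window and applying Markov's inequality gives, for each sign,

$$\pm\lambda\sum_{t\in W}\big([Y_t]_{1/\lambda}-u_t\big)\le\lambda^2vk+L$$

with probability at least $1-e^{-L}$. Divide by $\lambda$. ∎

### Proof of Lemma 2

Write $x_{ie}=\sum_{a\ni e}x_i(a)$, and set $c_e(0)=c_e(1)$. Let $I_e$ be the set of players for whom $e$ belongs to some but not all actions, and let $N_e=|I_e|$. For $i\notin I_e$, the value $x_{ie}$ does not depend on $x_i$. Resources with $N_e=0$ contribute nothing to either inequality.

*Spread of the load.* For $i\in I_e$, the function $\psi(a)=\mathbf 1[e\in a]-\tilde x_{ie}$ is linear in $\phi(a)$. Cauchy–Schwarz and (2) give

$$\psi(a)^2\le\frac v4\,\mathbb E_{\tilde x_i}\psi^2=\frac v4\,\tilde x_{ie}(1-\tilde x_{ie}).$$

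Some action has $\psi(a)^2\ge1/4$, so $\tilde x_{ie}(1-\tilde x_{ie})\ge1/v$.

Let $S$ be the load on $e$ under $\tilde x$, with at most two players omitted. Then $\max_n\Pr[S=n]\le2\sqrt{v/N_e}$. This is trivial for $N_e\le2$. Otherwise it follows from Lemma 4 below, since $\mathrm{Var}(S)\ge(N_e-2)/v\ge N_e/(3v)$.

The increments of $c_e$ are nonnegative and sum to at most $\bar c_e$. With subscripts indicating omitted players, it follows that

$$\mathbb E[c_e(S_{-i}+1)-c_e(S_{-i})]\quad\text{and}\quad\mathbb E[c_e(S_{-ij}+2)-c_e(S_{-ij}+1)]\quad\text{lie in }\big[0,\,2\bar c_e\sqrt{v/N_e}\big].\tag{7}$$

*Proof of (3).* Take independent uniform variables $U_i$ on $[0,1]$. Let $X_i=\mathbf 1[U_i\le\tilde x_{ie}]$ and $X_i'=\mathbf 1[U_i\le\tilde y_{ie}]$, with sums $S$ and $S'$. By A1,

$$\Lambda_e(S')-\Lambda_e(S)\ge c_e(S)\sum_i(X_i'-X_i).$$

If $X_i'<X_i$ then $S=S_{-i}+1$, and if $X_i'>X_i$ then $S=S_{-i}$. Both events are independent of $S_{-i}$. Since $\tilde y_{ie}-\tilde x_{ie}=(1-\alpha)(y_{ie}-x_{ie})$, taking expectations gives

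$$\frac{\mathbb E[\Lambda_e(S')-\Lambda_e(S)]}{1-\alpha}\ge\sum_i(y_{ie}-x_{ie})\,\mathbb Ec_e(S_{-i}+1)-\rho_e,$$

where

$$\rho_e=\sum_i(y_{ie}-x_{ie})_+\,\mathbb E[c_e(S_{-i}+1)-c_e(S_{-i})].\tag{8}$$

Summing over $e$ yields $\Psi(y)-\Psi(x)\ge\langle g(x),y-x\rangle-\sum_e\rho_e$.

Put $b_e=\sum_i(y_{ie}-x_{ie})_+$. Since $b_e\le N_e$, (7) gives

$$\rho_e\le2\bar c_e\sqrt{vb_e}\le\bar c_e(\delta b_e+v/\delta).$$

By A2, we have $\bar c_e\le1$ and

$$\sum_e\bar c_eb_e\le\sum_i\sum_a(y_i(a)-x_i(a))_+\sum_{e\in a}\bar c_e\le D(x,y).\tag{9}$$

Thus $\sum_e\rho_e\le\delta D(x,y)+\Gamma$.

*Proof of (4).* Change $x$ into $y$ one player at a time. Bound (7) applies at every intermediate profile, so changing player $j\ne i$ alters $\mathbb Ec_e(S_{-i}+1)$ by at most $2\bar c_e\sqrt{v/N_e}\,|x_{je}-y_{je}|$. Only $j\in I_e$ contribute, and

$$\sum_{j\in I_e}|x_{je}-y_{je}|\le\sqrt{N_e}\,\Big(\sum_j\mathrm{TV}(x_j,y_j)^2\Big)^{1/2}.$$

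Sum over $e\in a$ and use A2. ∎

### Proof of Theorem 1

The number of rounds is $KH\lceil4vL/\delta^2\rceil\lesssim K^5dL\log(NA)\varepsilon^{-5}$, which gives the stated bound. We now work on $\mathcal E$.

*One player.* Fix an epoch, with charge $\theta\in[30\delta,1]$ and starting profile $z$. Fix a player $i$ and an action $a$. Let $\eta=\delta/4$ and $q_t=q_t(\cdot|a)$, and define

$$\ell_t(b)=\hat g_t(b)-\hat g_t(a)+\theta\,\mathbf 1[b\ne a].$$

Since $\ell_t(a)=0$ and $|\ell_t(b)|\le2$, we have $\langle q_t,\ell_t^2\rangle\le4(1-q_t(a))$.

The logarithm of the total weight $\sum_bw(b|a)$ is initially at most $1/N$. In iteration $t$ it increases by at most $-\eta\langle q_t,\ell_t\rangle+\eta^2\langle q_t,\ell_t^2\rangle$. Its final value is at least $-\mathbf 1[b\ne a]\log(NA)-\eta\sum_t\ell_t(b)$ for every $b$. As $\eta H\ge\log(NA)/\delta\ge1/\delta$, we obtain

$$\frac1H\sum_t\big(\langle q_t,\ell_t\rangle-\ell_t(b)-\delta(1-q_t(a))\big)\le\delta\,\mathbf 1[b\ne a]+\frac\delta N.$$

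Replacing $\hat g_t$ by $g_i(x_t)$ changes each $\ell_t(b')$ by at most $2\delta\,\mathbf 1[b'\ne a]$. Therefore

$$\frac1H\sum_t\big(\langle q_t,g_i(x_t)\rangle-g_i(b;x_t)+(\theta-3\delta)(1-q_t(a))\big)\le(\theta+3\delta)\,\mathbf 1[b\ne a]+\frac\delta N.$$

Given a profile $y$, average this over a coupling $(a,b)$ of $z_i$ and $y_i$ with $\Pr[a\ne b]=\mathrm{TV}(z_i,y_i)$. Note that $\sum_az_i(a)(1-q_t(a|a))\ge\mathrm{TV}(x_{i,t},z_i)$. Summing over players, and writing $M=\frac1H\sum_tD(x_t,z)$, gives

$$\frac1H\sum_t\langle g(x_t),x_t-y\rangle+(\theta-3\delta)M\le(\theta+3\delta)D(y,z)+\delta.\tag{10}$$

*One epoch.* Let $z'=\frac1H\sum_tx_t$. By convexity $D(z',z)\le M$, so $\frac1H\sum_tD(x_t,z')\le2M$. Apply (3) from $z'$ to $x_t$ and average over $t$. The linear terms cancel, leaving

$$\Psi(z')\le\frac1H\sum_t\Psi(x_t)+2\delta M+\Gamma.$$

Applying (3) from $x_t$ to $y$ gives

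$$\frac1H\sum_t\Psi(x_t)-\Psi(y)\le\frac1H\sum_t\langle g(x_t),x_t-y\rangle+\delta\big(M+D(y,z)\big)+\Gamma.$$

Combine these with (10), restore the epoch index, and put $\Gamma'=2\Gamma+\delta$. For every $y$,

$$\Psi(z_{k+1})-\Psi(y)+(\theta_k-6\delta)M_k\le(\theta_k+4\delta)D(y,z_k)+\Gamma'.\tag{11}$$

Since $D(y,z_k)\le D(y,z_{k+1})+M_k$, it follows that

$$\Psi(z_{k+1})-\Psi(y)\le(\theta_k+4\delta)D(y,z_{k+1})+10\delta M_k+\Gamma'.\tag{12}$$

*Contraction.* For $k<K$, use (11) for epoch $k+1$ with $y=z_{k+1}$, and then (12) with $y=z_{k+2}$:

$$\begin{aligned}(\theta_{k+1}-6\delta)M_{k+1}&\le\Psi(z_{k+1})-\Psi(z_{k+2})+\Gamma'\\&\le(\theta_k+4\delta)M_{k+1}+10\delta M_k+2\Gamma'.\end{aligned}$$

Because $\theta_{k+1}-\theta_k=30\delta$, this says that

$$10\delta M_{k+1}\le\tfrac12(10\delta M_k)+\Gamma'.$$

As $M_1\le N$ and $2^{K-1}\ge16N$, we get $10\delta M_K\le\delta+2\Gamma'$. Also $\theta_K+4\delta\le31K\delta=\alpha$. Thus (12) with $k=K$ gives (5) with additive term $\delta+3\Gamma'=6\Gamma+4\delta$. The alternative term $2N$ is valid because $0\le\Psi\le2N$. ∎

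### Proof of Lemma 3

Let $h_t=s_{t+1}-s_t=(s_t+\zeta)/m$, an increasing sequence, and set $h_{-1}=0$.

*One attempt.* Suppose an attempt by player $i$ has reached level $s_t$, with $t\ge1$. Let $u_l=\langle g_i(x_l),\omega\rangle$, where $x_l$ is the profile in round $l$ of the slot. On $\mathcal E$, a truncated sum over $k$ rounds has error at most $\alpha k+vL/\alpha\le\alpha(k+m)$. Test (6) passed after round $t-1$, so

$$\sum_{l=j}^{t-1}(u_l-5\alpha)\ge-2\alpha m\qquad\text{for }0\le j<t.$$

Multiply by $h_j-h_{j-1}\ge0$ and sum over $j$. This gives

$$\sum_{l<t}h_l(u_l-5\alpha)\ge-2\alpha mh_{t-1}\ge-2\alpha(s_t+\zeta).$$

Since $\sum_{l<t}h_l=s_t$, we obtain

$$\sum_{l<t}h_l(u_l-\alpha)\ge2\alpha s_t-2\alpha\zeta.\tag{13}$$

This holds regardless of what other players do during the attempt.

*All attempts.* Let $U$ denote the total length so far. We prove by induction over rounds that $U\le B-1$, and that each round lowers $\Psi$ by at least the sum of $h_t(u_t-\alpha)$ over the players who advance in it.

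Suppose $\nu$ players advance after round $t$ of a slot. Each has already reached $s_t$, so $\nu s_t\le B-1$ by induction. As $\nu\zeta\le1$ and $s_t+\zeta\le2$,

$$\nu h_t^2=\frac{\nu(s_t+\zeta)^2}{m^2}\le\frac{2B}{m^2}.$$

Along the segment from the old profile to the new one, (4) shows that each mover's quantity $\langle g_i(\cdot),\omega\rangle$ differs from its initial value $u_t$ by at most

$$4\sqrt{v\nu h_t^2}\le\frac{\sqrt{32vB}}m\le\alpha.$$

The derivative of $\Psi$ along this segment is the sum of $-h_t\langle g_i(\cdot),\omega\rangle$ over the movers. Integrating proves the claim about the decrease.

Now sum the decreases over all rounds so far, group them by attempt, and apply (13). There are at most $NT$ attempts, so the new profile $x$ satisfies

$$\Psi(z^*)-\Psi(x)\ge2\alpha U-2\alpha\zeta NT\ge2\alpha U-\alpha.$$

On the other hand $D(x,z^*)\le U$, so (5) bounds the left side by $\alpha U+G$. Hence $U\le G/\alpha+1=B-1$, completing the induction. ∎

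### Proof of Theorem 2

We may assume $T_1\le T$. Call a cycle *active* if it has a candidate. If a cycle completes its first step without a candidate, nobody moves. On $\mathcal E$, every player then satisfies

$$\langle g_i(x),x_i\rangle-\min_ag_i(a;x)\le11\alpha.$$

Exploration adds at most $\alpha$, so $\tilde x$ is an $\varepsilon$-Nash equilibrium throughout that cycle.

Call an active cycle *isolating* if exactly one candidate chose the earliest occupied slot. Given $n$ candidates, there is a $j\in[K]$ such that $q=2^{j-K}$ satisfies $nq\in(1/4,1/2]$. Exactly one candidate chooses a slot at most $j$ with probability

$$nq(1-q)^{n-1}\ge nq(1-nq)\ge1/6.$$

Thus each active cycle is isolating with conditional probability at least $1/6$.

In an isolating cycle, all other strategies stay fixed from the start of the cycle until the first mover's slot ends. On $\mathcal E$, that mover has $u_l\ge7\alpha$ throughout. Its sums in (6) are at least $7\alpha k-\alpha(k+m)$, so it passes every test and reaches length $1$. By Lemma 3, there are at most $B$ isolating cycles on $\mathcal E$, counting one that the horizon may cut short.

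By stochastic domination and the Chernoff bound, the probability that there are $Q$ active cycles, with fewer than $Q/12$ of the first $Q$ isolating, is at most $e^{-Q/48}\le p/2$. Since $Q/12>B$, with probability at least $1-p$ the event $\mathcal E$ holds and fewer than $Q$ cycles are active.

A cycle has at most $m(4+KJ)$ rounds. Allowing for an unfinished last cycle,

$$R_\varepsilon(T)\le T_1+Qm(4+KJ).$$

Finally, $Q\lesssim dF\iota\,\varepsilon^{-3}$, $m\lesssim d(\log A+\sqrt F)\iota\,\varepsilon^{-3}$ and $KJ\lesssim\iota^2$. Remark 3 follows from the alternative bound $Q\lesssim N\iota/\varepsilon$. ∎

### Proof of Corollary 1

Let Algorithm 3 run indefinitely. By A3, the law of a cycle depends only on its starting profile, and inactive cycles leave that profile unchanged. Condition on the sequence of profiles produced by Algorithm 2 and by the active cycles. The waiting times $W_1,W_2,\dots$ between active cycles are then independent and geometric, possibly infinite.

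A geometric variable has a nonincreasing mass function, so $k\Pr[W_j=k]\le1$ for every finite $k$. Conditioning on all waiting times other than $W_j$ gives

$$\Pr[W_1+\dots+W_r=n]=\frac1n\sum_{j=1}^r\mathbb E\big[W_j\,\mathbf 1[W_1+\dots+W_r=n]\big]\le\frac rn.$$

Hence cycle $n$ is one of the first $Q$ active cycles with probability at most $Q^2/n$. Outside this event and the failure event in the proof of Theorem 2, it is inactive and is played at an $\varepsilon$-Nash equilibrium.

For the last claim take $n=\lceil Q^2/p\rceil$. The number of rounds needed to finish this cycle depends on $T$ only polylogarithmically, so a horizon of the stated size suffices. ∎

### Proof of Theorem 3

Under A5, (8) gives $\rho_e\le\delta\bar c_eb_e$. By (9), inequality (3) then holds with $\Gamma=0$. Algorithm 2 does not use $\Gamma$, and the proof of Theorem 1 gives, on $\mathcal E$,

$$\Psi(z^*)-\Psi(y)\le\alpha D(y,z^*)+4\delta.$$

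Taking $y=(\mathbf e_b,z^*_{-i})$ yields $\langle g_i(z^*),z_i^*\rangle-g_i(b;z^*)\le\alpha+4\delta\le2\alpha$ for every $i$ and $b$. Thus $\tilde z^*$ is a $3\alpha$-Nash equilibrium. ∎

### Proof of Proposition 1

Each player chooses one of two resources, with $c_1(n)=\mathbf 1[n>\tau]$ and $c_2\equiv1/2$. Draw $\tau$ uniformly from the integers in $[N/4,3N/4]$, of which there are at least $N/3$. Under any mixed profile, the load $S$ on resource 1 has variance at most $N/4$.

If $\mathbb ES\le\tau-\sqrt N$, Chebyshev's inequality shows that resource 1 costs every player at most $1/4$ in expectation. Some player uses resource 2 with probability at least $1/4$, and so can save $1/16$. If $\mathbb ES\ge\tau+\sqrt N$, resource 1 costs at least $3/4$. Some player uses it with probability at least $1/4$, and again can save $1/16$. A given profile is therefore an $\varepsilon$-Nash equilibrium for at most $3\sqrt N$ values of $\tau$.

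Fix the learner's randomness. Each round reveals only whether $S>\tau$, so after $t$ rounds there are at most $2^t$ possible outputs. The success probability is at most $9\cdot2^t/\sqrt N$. For this to reach $1/2$ we need $t\ge\frac12\log_2N-5$. ∎

### An additional inequality

We include the proof of the following standard bound for completeness.

**Lemma 4.** *If $S$ is a sum of independent Bernoulli variables and has variance $V>0$, then $\max_n\Pr[S=n]\le V^{-1/2}$.*

*Proof.* A Bernoulli variable $X$ of variance $\sigma^2$ satisfies $|\mathbb Ee^{\mathrm itX}|^2=1-2\sigma^2(1-\cos t)$. Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, Fourier inversion gives

$$\Pr[S=n]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2Vt^2/\pi^2}\,dt\le\sqrt{\frac{\pi}{8V}}\le V^{-1/2}.\qquad∎$$
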